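# Adaptive strategies in reversible Markov decision processes: a log-log gap with the Gaussian free field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stationary strategy, the cover time of a finite reversible Markov decision process has the order of the squared expected maximum of the associated Gaussian free field. We ask how much longer a strategy with memory can delay covering. For processes with $n$ states, we show that the worst-case ratio of the largest expected cover time to the largest of these Gaussian quantities is $(\log\log n)^{\Theta(1)}$. The ratio is $\Omega(\log\log n)$ for a process with three actions on a tree of maximum degree three, and $\Omega((\log\log n)^2)$ for a process with up to $2^n$ actions. It is $O((\log\log n)^7)$ for every process with finitely many actions, whereas the classical hitting time argument gives $O(\log n)$.

## 1 Introduction

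A Markov decision process is reversible (an RMDP) if every stationary strategy yields an irreducible reversible chain. Cogill and Peng [4] introduced these processes. Anantharam [1] characterized them through the blocks of a graph. He also observed that the Ray–Knight theorem ties the finite-time accrual of reward to a Gaussian free field, and left the consequences open.

That link concerns one stationary strategy at a time, while optimal strategies for finite-time objectives usually have memory. We ask how far the fields of the stationary strategies govern *all* strategies. Our test is the cover time, which is the time by which every nonzero nonnegative reward on the states has begun to accrue. For a stationary strategy, Ding, Lee and Peres [5] proved that the field determines its expectation up to universal constants.

We construct examples showing that this theorem does not extend to strategies with memory (Theorems 1 and 2). We then use the characterization in [1] to show that the loss is at most a power of $\log\log n$ (Theorem 3). The best exponent lies between $2$ and $7$; we do not determine it.

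The best earlier upper bound we know is the factor $\log n$ given by the argument of Matthews [10], and we know of no earlier example with an unbounded ratio. Some structure is needed for any such bound: an adversary who may switch freely between connected graphs can make the cover time exponential [2]. The controlled walks of [3, 6] are related, but there the controller tries to reach states sooner or more often. The use of $O(\log\log n)$ resistance scales is borrowed from Kahn, Kim, Lovász and Vu [7], who treat a single uncontrolled chain.

## 2 Setup

The state set $\mathcal X$ has $n$ elements and the action set $\mathcal U$ is finite. Action $u$ has transition probabilities $p_{ij}(u)$. For each stationary randomized strategy $\mu$, the resulting matrix $P(\mu)$ is assumed irreducible and reversible, with stationary distribution $\pi(\mu)$. The letters $c,C$ denote positive universal constants that may change from line to line.

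We use [1, Lemma 2 and Theorem 2] in the following form. There are a connected graph on $\mathcal X$, symmetric edge weights $s_{ij}>0$, and numbers $b_i(u,B)>0$ for the blocks $B\ni i$ of the graph, such that
$$p_{ij}(u)=b_i(u,B)\,s_{ij}\quad\text{for every edge }ij\text{ of }B. \tag{1}$$
All other off-diagonal transition probabilities vanish.

Let $V(\mu)$ be the Gaussian free field with conductances $\pi_i(\mu)p_{ij}(\mu)$. It is centered, and $E(V_i-V_j)^2$ is the effective resistance between $i$ and $j$, which equals their commute time [9]. Let $\tau_{\rm cov}$ be the first time at which every state has been visited. We compare
$$\gamma^*:=\sup_\mu\Big(E\max_iV_i(\mu)\Big)^2\qquad\text{and}\qquad t^*:=\sup E\,\tau_{\rm cov},$$
where the second supremum is over initial states and all history-dependent randomized strategies.

By [5], restricting the second supremum to stationary strategies gives a number between $c\gamma^*$ and $C\gamma^*$. If the graph is biconnected, the controller affects only holding times and the slowest stationary strategy attains $t^*$. Any unbounded gap must therefore come from articulation points.

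We use three standard facts. Effective resistance is a metric, and it adds across an articulation point [9]. A centered Gaussian pair satisfies $E\max(V_i,V_j)=(E(V_i-V_j)^2/2\pi)^{1/2}$. Finally, if $N$ centered jointly Gaussian variables have $E(V_i-V_j)^2\ge d$ for all $i\neq j$, then $E\max_iV_i\ge c\sqrt{d\ln N}$ (Sudakov's inequality [8]).

## 3 Initial results

It is convenient to pass to continuous time. Fix a root $o$. The *top* of a block is its vertex nearest to $o$. Each $x\ne o$ is a non-top vertex of exactly one block $B_x$, whose top we call the *parent* of $x$. This makes $\mathcal X$ a rooted tree. A vertex counts as its own descendant.

A *network* consists of symmetric conductances $c_{ij}>0$ on the edges and *multipliers* $K(u,B)$ with $\min_uK(u,B)=1$. Under action $u$, its process $X_t$ jumps from $v$ along an edge $vj$ of $B$ at rate $K(u,B)c_{vj}$ if $v$ is the top of $B$, and at rate $c_{vj}$ otherwise. We write $U_t$ for the action in force, $\ell_v(t)$ for the time spent at $v$, and $R$ for effective resistance with conductances $c_{ij}$. The rates are bounded above and below, so hitting times have bounded expectation under all strategies.

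Let $\alpha$ assign a distribution on $\mathcal U$ to each vertex. Let $K(\alpha,B)$ be the average of $K(\cdot,B)$ under the distribution at the top of $B$. Let $k_\alpha(x)$ be the product of $K(\alpha,B)$ over the blocks leading from $o$ to $x$. The chain with averaged rates has reversing measure $k_\alpha$, and conductances $k_\alpha(x)c_{ij}$ on $B_x$. Denote its free field, pinned at $o$, by $\eta^\alpha$, and put
$$g:=\sup_\alpha\Big(E\max_x\eta^\alpha_x\Big)^2,\qquad \ell^*:=\sup_{\text{strategies}}E_o\,\ell_o(\tau_{\rm cov}).$$

For $z\neq o$, form a tree $\mathcal T_z$ rooted at $z$ as follows. Take the descendants of $z$, and add the other non-top vertices of $B_z$ as children of $z$, each with its own descendants. Let $\mathcal T_o$ be the whole tree. Resistance is additive along downward paths of $\mathcal T_z$.

For $y\ne z$ in $\mathcal T_z$, set $\varphi(u,y):=K(u,B_y)-1$, except that $\varphi(u,y):=0$ for the added children. Summing over the vertices $y\ne z$ on the path from $z$ to $x$, define
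$$\Phi_{z,x}(t):=\sum_y\int_0^t\varphi(U,y)\,d\ell_{{\rm parent}(y)},\qquad F_\alpha(z,x):=\sum_y\varphi(\alpha,y).$$

Let $f$ be the voltage of the unit current from $z$ to $x\in\mathcal T_z$ for the conductances $c_{ij}$, with $f(x)=0$. Then $0\le f\le R(z,x)$. The net current from the top of a block into that block is $1$ if the path from $z$ to $x$ enters the block from its top, and $0$ otherwise. Hence, under every strategy,
$$f(X_t)+\ell_z(t)+\Phi_{z,x}(t)-\ell_x(t)\quad\text{is a martingale.} \tag{2}$$

Three consequences of this description are proved in Appendices A–C. The symbol $\Delta$ denotes an increment from a given stopping time.

**Lemma 1.** *Let $x\in\mathcal T_z$, $R(z,x)\le d$, $0<\delta\le1$ and $a>0$. Given the past at a finite stopping time, with probability at least $1-e^{-a}$ we have, at all later times,*
$$\Delta\ell_z+\Delta\Phi_{z,x}\le(1+\delta)\Delta\ell_x+2d(a+1)/\delta .$$

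**Lemma 2.** *For every RMDP there is a network on its graph with $g\le32\gamma^*$ and $t^*\le2\pi\gamma^*+\ell^*$.*

**Lemma 3.** *Consider a network on a tree, and a strategy that depends only on the sequence of vertices visited. There is an RMDP with the same graph and actions for which $t^*/\gamma^*\ge E_o\ell_o(\tau_{\rm cov})/(2g)$.*

## 4 Strategies that outlast the free field

**Example 1.** Take the complete binary tree of depth $2^L-1$ with unit conductances. There are three actions. At each internal vertex they give the two downward edges the multipliers
$$(1+1/L,\ 1+1/L),\qquad(1,2),\qquad(2,1).$$
We say that the first action *hedges*, and that the others *commit* to the child with multiplier $1$. ∎

Hedging keeps both subtrees nearly as hard to reach as possible, but its cost compounds along a path. A strategy with memory can hedge until it sees which subtree is explored more slowly, and then commit to it. Doing this on $L$ nested scales gives the following result, proved in Appendix D.

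**Theorem 1.** *For every sufficiently large $n$ there is an RMDP with $n$ states and three actions, whose graph is a tree of maximum degree three, such that $t^*\ge c\,(\ln\ln n)\,\gamma^*$.*

With more actions, a different mechanism gives a larger gap.

**Example 2.** Take the $N$-ary tree of depth $L$, where $N=\lceil\exp(4^L)\rceil$. Edges entering level $j$ have resistance $r_j=2^{-j}$. Put
$$\chi_j(1):=1,\qquad\chi_j(k):=4(1+r_j\ln k)\quad(k\ge2).$$
An action is a nonempty set $A\subseteq\{1,\dots,N\}$. At a vertex of level $j-1$, it gives multiplier $\chi_j(|A|)$ to the children in $A$ and $N\chi_j(N)$ to the others. ∎

This example is analyzed in Appendix E.

**Theorem 2.** *For every sufficiently large $n$ there is an RMDP with $n$ states and at most $2^n$ actions, whose graph is a tree, such that $t^*\ge c\,(\ln\ln n)^2\gamma^*$.*

## 5 The free field as a bound for all strategies

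The examples cannot be improved beyond a power of $\ln\ln n$.

**Theorem 3.** *Every RMDP with $n\ge16$ states and finitely many actions satisfies $t^*\le C(\ln\ln n)^7\gamma^*$.*

The free field enters through the next lemma, proved in Appendix F. It says that no stationary strategy can keep the multipliers small on many well-separated branches at once. Put $h_0:=2\pi g$ and
$$D(z,h):=\{y\in\mathcal T_z:R(z,y)\le h\}.$$
A *leaf* of a rooted subtree is a vertex with no child in that subtree. An *antichain* is a set in which no vertex descends from another.

**Lemma 4.** *In any network, $D(o,h_0)=\mathcal X$. For each $z$ and $0<h\le h_0$ there are at most three subtrees of $\mathcal T_z$, rooted at $z$ and contained in $D(z,h)$, with the following properties.*

*(a) $D(z,h)$ is covered by $D(z,h/2)$ and the sets $D(x,h/2)$, where $x$ ranges over their leaves.*

*(b) Put $\lambda:=C_1h_0/h$, where $C_1\ge1$ is universal. Let $v$ belong to one of these subtrees $S$. For every $\alpha$ and $\theta\ge1$, an antichain of descendants $x\in S$ of $v$ with $F_\alpha(v,x)\le\theta$ has at most $e^{\lambda\theta}$ elements.*

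One would like to apply (b) to the empirical action frequencies of an arbitrary strategy. These frequencies are informative only where the process has spent enough time. The proof of Theorem 3, in Appendix G, therefore first reduces the unfinished part of the tree to $O(\ln\ln n)$ layers of subtrees with few leaves. On each such subtree, Lemma 1 controls all the occupation times at once.

## Appendix A. Proof of Lemma 1

Take $f$ as in (2), and put $b=d/\delta$ and $G=b+f$. Let $\mathcal L^u$ be the generator under action $u$. From the stopping time $\sigma$ on,
$$\frac{G(X_t)}{G(X_\sigma)}\exp\Big(-\int_\sigma^t\frac{\mathcal L^{U_s}G}{G}(X_s)\,ds\Big)$$
is a positive martingale starting at $1$. With conditional probability at least $1-e^{-a}$, it never exceeds $e^a$. Since $b\le G\le b+d$, the drift in (2) then gives
$$\frac{\Delta\ell_z+\Delta\Phi_{z,x}}{b+d}-\frac{\Delta\ell_x}{b}\le a+\ln(1+\delta).$$
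Multiply by $b+d\le2d/\delta$. ∎

## Appendix B. Proof of Lemma 2

*The root.* For $v\in B$ define recursively
$$M(v,B):=\max_u\frac1{b_v(u,B)}\Big(1+\sum_{B'\ni v,\ B'\ne B}b_v(u,B')\sum_{x\in B'\setminus\{v\}}M(x,B')\Big).$$
The recursion is well founded because the blocks form a tree.

To interpret it, scale the stationary measure so that $\pi_ip_{ij}=s_{ij}$ on $B$. By (1), $M(v,B)$ is the largest mass that a deterministic stationary strategy can give to the branch consisting of $v$ and everything it separates from $B$. Distinct branches at $B$ can be maximized simultaneously.

Call $(v,B)$ *heavy* if $M(v,B)>\sum_{x\in B\setminus\{v\}}M(x,B)$. Start anywhere. Whenever a block $B$ at the current vertex contains another vertex $x$ with $(x,B)$ heavy, move to $x$. A block has at most one heavy pair, so this walk never returns through the block just used. It therefore stops, and we let $o$ be its last vertex.

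*The network.* Define $m(o,u)$ by
$$m(o,u)\Big(1+\sum_{B\ni o}b_o(u,B)\sum_{x\in B\setminus\{o\}}M(x,B)\Big)=1.$$
Working downward, for a block $B$ with top $v$ and for $x\in B\setminus\{v\}$, put
$$\kappa_B:=\min_um(v,u)b_v(u,B),\qquad K(u,B):=\frac{m(v,u)b_v(u,B)}{\kappa_B},\qquad m(x,u):=\frac{\kappa_B}{b_x(u,B)}.$$
Let $c_{ij}:=\kappa_Bs_{ij}$ on $B$. By (1), running the steps of the RMDP at rate $m(v,u)$ gives exactly the process of this network.

Write $M_x:=\kappa_{B_x}M(x,B_x)$ and $M_o:=1$. The definitions give
$$m(v,u)+\sum_{x\text{ child of }v}K(u,B_x)M_x\le M_v. \tag{3}$$
Equality holds for some $u$ at every vertex, and for all $u$ at $o$.

*The cover time.* Start at $o$, and stop at the first visit to $o$ after $\tau_{\rm cov}$. By (2), $E\ell_x=E\int K(U,B_x)\,d\ell_v$ whenever $x$ is a child of $v$. Integrate (3) against $d\ell_v$, take expectations and sum over $v$. The sum telescopes. It shows that the expected number of steps, $\sum_vE\int m(v,U)\,d\ell_v$, is at most $E\ell_o\le\ell^*$.

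From another initial state, first wait until $o$ is hit. By dynamic programming, a stationary strategy maximizes this expected hitting time. It is thus at most a commute time, and so at most $2\pi\gamma^*$.

*The fields.* Given $\alpha$, let $\mu(u|v)$ be proportional to $\alpha_v(u)m(v,u)$. Then $\pi_v(\mu)$ is proportional to $k_\alpha(v)m(v,\alpha)$. Pinning at $o$, we obtain
$$V(\mu)\overset d=\sqrt{M(\alpha)}\,\eta^\alpha,\qquad M(\alpha):=\sum_vk_\alpha(v)m(v,\alpha). \tag{4}$$

Call $K(\alpha,B_x)M_x$ the *share* of a child $x$ of $o$. The shares sum to $1-m(o,\alpha)$. Children of share at most $1/2$ can be put into at most three groups of total share at most $1/2$, by merging groups for as long as possible.

Fix a group. In the subtrees of the children outside it, change $\alpha$ to actions giving equality in (3). This makes $M(\alpha)\ge1/2$ and does not change the law of the field on the descendants of the group. By (4), the expected maximum of $\eta^\alpha$ over these descendants and $o$ is at most $\sqrt{2\gamma^*}$.

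At most one child $x$ has share greater than $1/2$. Let $\alpha'$ agree with $\alpha$ on the descendants of $x$ and maximize the masses of all other branches at $B_x$. Since $(x,B_x)$ is not heavy, $M(\alpha')/K(\alpha',B_x)\ge M_x$. On the descendants of $x$, the field (4) of $\alpha'$ has the law of $\eta^\alpha$ multiplied by
$$\big(M(\alpha')K(\alpha,B_x)/K(\alpha',B_x)\big)^{1/2}\ge2^{-1/2}.$$
The same bound $\sqrt{2\gamma^*}$ follows. Adding the four bounds gives $g\le32\gamma^*$. ∎

## Appendix C. Proof of Lemma 3

Choose numbers $m_v$ exceeding the total jump rate at $v$ under every action. Increase $m_o$ until $m_o\ge\sum_{v\ne o}k_\alpha(v)m_v$ for all $\alpha$. Let $p_{vj}(u)$ be the jump rate divided by $m_v$, with the remaining probability on the diagonal.

Irreducible chains on trees are reversible, so this is an RMDP. As in (4), $\gamma^*\le2m_og$. Under the given strategy, the expected number of steps taken from $o$ up to the cover time is $m_oE_o\ell_o(\tau_{\rm cov})$. ∎

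## Appendix D. Proof of Theorem 1

We show that in Example 1, $g\le CL2^L$, while some strategy has $E_o\ell_o(\tau_{\rm cov})\ge cL^22^L$.

*The fields.* Fix $\alpha$ and write $F(x)=F_\alpha(o,x)$. For the two children $x,x'$ of a vertex,
$$e^{-L\varphi(\alpha,x)}+e^{-L\varphi(\alpha,x')}\le1+e^{-L}.$$
This holds for each of the three actions, and hence for mixtures by convexity. The sum of $e^{-LF(x)}$ over any level is therefore at most $(1+e^{-L})^{2^L}\le e$. So at most $2^Le^{1+L(i+1)}$ vertices have $F<i+1$.

Since $1+\varphi\ge2^\varphi$ on $[0,1]$, we have $k_\alpha(x)\ge2^{F(x)}$. On a tree, $\eta^\alpha_y$ is a sum of independent edge increments. Let $\eta^{(i)}_y$ be the part contributed by edges entering vertices with $i\le F<i+1$. It has variance at most $2^{L-i}$, and is either zero or determined by the last such vertex. The Gaussian union bound gives
$$E\max_y\eta^\alpha_y\le\sum_{i\ge0}C\sqrt{2^{L-i}L(i+1)}\le C\sqrt{L2^L}.$$

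*The strategy.* Put $R_j=2^j-1$. We define a procedure $\Pi_j(v)$ that starts at the first visit to $v$. It ends at the first visit to a vertex $R_j$ levels below $v$, called its *output*. From then on, the path from $v$ to the output is committed.

- $\Pi_0(v)$ ends immediately, with output $v$.
- In $\Pi_{j+1}(v)$, the vertex $v$ hedges. At the first visit to either child $x$, start $\Pi_j(x)$. When it ends with output $y$, start $\Pi_j(y)$. Once both children have completed both procedures, commit $v$ to the child that finished last and return its final output.

Vertices not directed by a procedure hedge. We run $\Pi_L(o)$. It ends at the first visit to some vertex, and hence no later than $\tau_{\rm cov}$.

Let $W_j$ be the time spent at $v$ during $\Pi_j(v)$. During its two procedures, a child $x$ spends time
$$Y=W'+Z$$
at $x$. Here $W',W''$ are independent copies of $W_j$. Given them, $Z$ is a sum of $\mathrm{Poisson}(W''/R_j)$ independent exponentials of mean $R_j$ (for $j=0$, $Y=0$). Indeed, the second procedure needs time $W''$ at $y$. Meanwhile the process observed on $\{x,y\}$ starts at $y$ and switches at rate $1/R_j$ in each direction, independently of the excursions below $y$.

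Given $Y$, the number of entries needed from $v$ to $x$ is $1+\mathrm{Poisson}(Y)$. Entries occur at rate $1+1/L$ in the clock $\ell_v$, independently for the two children. Let $T$ be a sum of $1+\mathrm{Poisson}(Y)$ unit exponentials, and let $(\tilde Y,\tilde T)$ be an independent copy of $(Y,T)$. Then
$$(1+1/L)\,W_{j+1}\overset d=\max(T,\tilde T). \tag{5}$$

*The recursion.* Put $m_j=(1+1/L)^j2^{-j}EW_j$. Since $ET=1+2EW_j$, this sequence is nondecreasing, and $m_1=3/4$. Also
$$\operatorname{Var}W_{j+1}\le2\operatorname{Var}T=4\operatorname{Var}W_j+(4R_j+8)EW_j+2.$$
Thus $\operatorname{Var}W_j\le CL4^jm_j$ for $1\le j\le L$. The variable $\xi=W''/R_j$ consequently satisfies
$$E\xi\ge m_j/e,\qquad E\xi^2/E\xi\le C(m_j+L).$$

Given $\xi$, the difference of two independent copies of $Z/R_j$ has second moment $4\xi$ and fourth moment $48\xi(1+\xi)$. By Hölder's inequality, its first absolute moment is at least $\xi/\sqrt{1+\xi}$. The mean distance of $Z/R_j$ from any fixed number is at least half of this. Therefore
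$$E\max(Y,\tilde Y)-EY=\tfrac12E|Y-\tilde Y|\ge\frac{R_j}4E\frac{\xi}{\sqrt{1+\xi}}\ge\frac{R_j}4\,\frac{E\xi}{\sqrt{1+E\xi^2/E\xi}}.$$
The last step is Jensen's inequality under the size-biased law of $\xi$.

Conditional Jensen gives $E\max(T,\tilde T)\ge E\max(Y,\tilde Y)$. So (5) yields
$$m_{j+1}\ge m_j+\frac{c\,m_j}{\sqrt{m_j+L}}\qquad(1\le j<L).$$
While $m_j\le L$, it grows by a factor of at least $1+c/\sqrt L$ per step. For large $L$ it therefore passes $L$ within $L/2$ steps. After that, $\sqrt{m_j}$ grows by at least a constant per step. Hence $m_L\ge cL^2$, and $EW_L\ge cL^22^L$.

Finally, take the largest $L$ with $2^{2^L}-1\le n$. Attach the remaining states to $o$ as a path with total resistance $1$ and all multipliers $1$. This increases $\sqrt g$ by at most a constant and does not affect $W_L$. Lemma 3 gives $t^*/\gamma^*\ge cL\ge c\ln\ln n$. ∎

## Appendix E. Proof of Theorem 2

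*The fields.* Consider any set $I$ of $i$ children of a vertex at level $j-1$. Under any action $A$, their average multiplier is at least $\chi_j(i)$. Indeed, it equals $\chi_j(|A|)$ if $I\subseteq A$, and is at least $N\chi_j(N)/i$ otherwise.

The same holds under any $\alpha$. Number the children of each vertex in increasing order of multiplier. The $i$th child then has multiplier at least $\chi_j(i)$.

Label each edge by the sequence $(i_1,\dots,i_j)$ leading to its lower end. Its increment is $\sqrt{r_j/k_j}$ times a standard Gaussian, where $k_j\ge\prod_{l\le j}\chi_l(i_l)$ is the value of $k_\alpha$ at that end. Since $\sum_{j\ge1}(\pi^2/12)^j<5$, with probability at least $1-5e^{-a}$ each of these Gaussians is at most
$$\Big(2a+2\sum_{l\le j}\ln(2i_l^2)\Big)^{1/2}.$$
Along a path $k_j$ is nondecreasing, and $\sum_{j\ge l}\sqrt{r_j}\le C\sqrt{r_l}$. On this event the field at each vertex is therefore at most
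$$C\sqrt{1+a}+C\sum_l\sqrt{r_l\ln i_l/k_l}.$$
The $p$th nonzero term of the last sum is at most $2^{-p}$. Integrating over $a$ gives $g\le C$.

*The strategy.* There are $L$ phases. Phase $j$ has an active vertex $v$ at level $j-1$, all of whose children are unvisited when the phase begins. The first active vertex is $o$.

At $v$, use the action consisting of its unvisited children. When only one child $x$ remains unvisited, use $\{x\}$ at $v$ forever and make $x$ active. Elsewhere use any fixed action.

With $k$ children left, the next first visit occurs at rate $k\chi_j(k)/r_j$ in the clock $\ell_v$. So in phase $j$,
$$E\Delta\ell_v=\sum_{k=2}^N\frac{r_j}{4k(1+r_j\ln k)}\ge\frac14\ln\frac{1+r_j\ln N}{1+r_j\ln2}\ge\frac{(L-1)\ln2}4.$$
Throughout the phase, $\Delta\Phi_{o,v}=0$. The phase ends at a child of $v$, where the voltage in (2) for the pair $(o,v)$ vanishes. Thus $E\Delta\ell_o\ge E\Delta\ell_v$.

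A leaf is still unvisited after the last phase, so $E_o\ell_o(\tau_{\rm cov})\ge cL^2$. The largest $L$ for which the tree has at most $n$ vertices is of order $\ln\ln n$. Pad the tree as in Appendix D and apply Lemma 3. ∎

## Appendix F. Proof of Lemma 4

For any $y$, some $\alpha$ has $k_\alpha(y)=1$. Then $\operatorname{Var}\eta^\alpha_y=R(o,y)$, so $R(o,y)\le2\pi g$.

For $i=2,3,4$, let
$$Y_i=\{y\in\mathcal T_z:(i+1)h/6<R(z,y)\le(i+2)h/6\}.$$
Choose a maximal subset $N_i\subseteq Y_i$ with mutual distances greater than $h/6$. For $y\in N_i$, let $x(y)$ be the first vertex on the path from $z$ to $y$ with $R(z,x)\ge ih/6$. Let $S_i$ be the union of the paths from $z$ to these vertices. Its leaves are exactly the $x(y)$. Empty $S_i$ are discarded.

*(a)* Given $y'\in Y_i$, choose $y\in N_i$ within distance $h/6$, and put $x=x(y)$. Then $R(x,y')\le h/3+h/6$. It remains to check that $y'\in\mathcal T_x$.

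If $x$ is an added child of $z$, then $\mathcal T_x$ and $\mathcal T_z$ have the same vertices. Otherwise every path in the graph leaving $\mathcal T_x$ passes through the parent of $x$. That parent is farther than $h/6$ from $y$, so again $y'\in\mathcal T_x$.

*(b)* First let $A$ be an antichain below $v$ in $S_i$, such that $\prod(1+\varphi(\alpha,\cdot))\le\theta$ along the path from $v$ to each member. We may assume $|A|\ge2$. Choose a point of $N_i$ below each member.

Change $\alpha$ above $v$ so that $k_\alpha(v)=1$. Change it in the disjoint subtrees of the members so that all multipliers from a member to its chosen point are $1$. Every block between two chosen points now has its conductances multiplied by at most $\theta$. Their resistances under $\alpha$ are therefore at least $h/(6\theta)$. Sudakov's inequality gives
$$|A|\le e^{\lambda_0\theta},\qquad\lambda_0:=Ch_0/h\ge1. \tag{6}$$

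We now prove, by induction from the leaves, that every antichain $A$ below $v$ satisfies
$$\sum_{x\in A}e^{-11\lambda_0F_\alpha(v,x)}\le2e^{e\lambda_0}. \tag{7}$$
By (6), at most $e^{e\lambda_0}$ members have $F_\alpha(v,x)<1$. The path to any other member has a first vertex $y$ with $F_\alpha(v,y)\ge1$, and these vertices form an antichain.

If $j\le F_\alpha(v,y)<j+1$, the product along the path to $y$ is at most $e(j+2)\le9j$. By (6), there are at most $e^{9\lambda_0j}$ such $y$. Hence
$$\sum_ye^{-11\lambda_0F_\alpha(v,y)}\le\sum_{j\ge1}e^{-2j}<\tfrac12.$$
Applying the induction hypothesis at each $y$ proves (7). Part (b) follows with $\lambda=15\lambda_0$. ∎

## Appendix G. Proof of Theorem 3

By Lemma 2, it suffices to prove $\ell^*\le CJ^7g$ for every network. Here $J:=\max(J_0,\lceil\log_2\ln n\rceil)$, with $J_0$ a large universal constant. Fix a strategy. For a scale $h\le h_0$, take $\lambda$ from Lemma 4 and put
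$$Q:=C_0J^2,\qquad\Lambda:=Q\lambda,\qquad\Theta:=J\Lambda.$$
The universal constant $C_0\ge1$ is chosen in Step 2.

A *task* is a condition on the set of visited states that persists as the set grows, and that holds once all states are visited. Let $\tau$ be its completion time. The task has *price $w$ at $v$* if, for every finite stopping time $\sigma$ and every $a>0$,
$$P\big(\ell_v(\tau)-\ell_v(\sigma)>w(\Theta+a)\ \big|\ \mathcal F_\sigma\big)\le e^{-a}.$$
Union bounds give three rules.

**(R1)** Suppose at most $e^\Lambda$ tasks with prices $w_i$ at $v$ are completed in succession, each possibly chosen according to the past. The total has price $(1+1/J)\sum_iw_i$. If the tasks are fixed in advance, completing them all has price $(1+1/J)\max_iw_i$.

**(R2)** Suppose at most $e^{3\Lambda}$ vertices $x\in D(v,d)$ each have a task of price $w$ at $x$. Completing them all has price $(1+6/J)w+2Jd$ at $v$. To see this, apply the definition and Lemma 1 to each $x$, with $\delta=1/J$ and with $a+3\Lambda+1$ in place of $a$.

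**(R3)** With conditional probability at least $1-e^{-a}$, all of $D(v,d)$ is visited while $\Delta\ell_v\le2d(a+\ln n+1)$. This follows from Lemma 1, since $\ell_y=0$ up to the first visit to $y$.

In Steps 1–5, fix $z$, $h$ and one tree $S$ from Lemma 4. A *subtree* is a connected subset of $S$, rooted at its highest vertex. Its *radius* is the largest resistance from its root to one of its vertices.

**Step 1: shortening a list.** *Let $T$ be a subtree with root $v$ and at most $e^{2\Lambda}$ leaves. Let $A\subseteq S$ be an antichain whose parents lie in $T$, with $T\cup A\subseteq D(v,d)$. Suppose each $x\in A$ has a task of price $w$ at $x$. Then completing all but at most $e^\Lambda$ of these tasks has price $C(w/Q+Jd)$ at $v$, with $C$ independent of $C_0$.*

We use stages $i=J,\dots,1$. Stage $i$ starts with at most $e^H$ unfinished tasks, where $H=2^i\Lambda$, and will leave at most $e^{H/2}$. The initial bound holds because $2^J\ge\ln n$. Put $\theta=H/(2\lambda)=2^{i-1}Q$. The stage lasts until $\ell_v$ has increased by
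$$s=C\big[w(\Theta+H+a)/\theta+d(\Lambda+a)\big].$$

We first show that every vertex of $T$ is occupied for a time comparable to $s$ or longer. Mark $v$, and mark each $y\in T$ at which $\lfloor R(v,y)\ln n/d\rfloor$ differs from its value at the parent. There are at most $(1+\ln n)e^{2\Lambda}\le e^{3\Lambda}$ marks. Every $y\in T$ lies within distance $d/\ln n$ of its last marked ancestor.

Apply Lemma 1 with $\delta=1$ from $v$ to each mark, and from the last marked ancestor of each $y$ to $y$. Outside an event of probability $2e^{-a}$, this gives $s\le4\Delta\ell_y+C'd(\Lambda+a)$ for all $y\in T$, with $C'$ universal. If the constant in $s$ is large enough, then
$$\Delta\ell_y\ge s/8\qquad(y\in T). \tag{8}$$

Next apply the price bound and Lemma 1 to each vertex that was unfinished at the start of the stage. Outside a further event of probability $2e^{-a}$, every $x$ still unfinished at its end satisfies $\Delta\ell_x\le w(\Theta+H+a)$ and
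$$\Delta\Phi_{v,x}\le2w(\Theta+H+a)+2d(H+a+1)\le\theta s/8. \tag{9}$$

For $y\in T$, let $\alpha_y$ record the fractions of its occupation time during the stage spent under each action. Choose $\alpha$ arbitrarily elsewhere. By (8) and (9), every unfinished $x$ has $F_\alpha(v,x)\le\theta$. Lemma 4(b) holds for all $\alpha$, including this random one. So at most $e^{\lambda\theta}=e^{H/2}$ tasks remain.

Since $J\lambda=\Theta/Q$, the stage lengths sum to at most $C(w/Q+Jd)(\Theta+a)$. The total failure probability is at most $4Je^{-a}$. Replacing $a$ by $a+\ln(4J)$ proves the claim.

Call a subtree with at most $e^\Lambda$ leaves a *bush*. A subtree has *rank at most $k$* if it can be partitioned into bushes so that every downward path meets at most $k$ of them. The empty tree has rank $0$. Rank does not increase on passing to a subtree. Attaching trees of rank at most $k'$ below a tree of rank at most $k$ gives rank at most $k+k'$.

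A subtree with at most $e^{k\Lambda}$ leaves has rank at most $k$. Indeed, for $k\ge2$ the vertices with more than $e^{(k-1)\Lambda}$ leaves below them form a bush or the empty set, and induction applies to the remaining components.

**Step 2: pruning.** *Let $P$ be a subtree with root $v$, rank at most $6J$ and radius at most $d$. Suppose each $x\in P\setminus\{v\}$ has a task of price $w$ at $x$. Then the following condition has price $w/J+CJ^2d$ at $v$: there is a subtree $T\subseteq P$ containing $v$, with at most $e^{3\Lambda}$ leaves, such that every vertex of $P\setminus T$ with parent in $T$ has completed its task.*

Fix a partition of $P$ witnessing its rank. Its bushes fall into at most $6J$ generations. Retain the root bush.

Suppose at most $e^\Lambda$ bushes of some generation have been retained. Together with their paths to $v$, they form a subtree with at most $e^{2\Lambda}$ leaves. Apply Step 1 to the roots of the bushes immediately below them, which form an antichain. Retain the bushes whose roots remain unfinished; there are at most $e^\Lambda$.

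After the last generation, let $T$ be the union of all retained bushes. It has at most $6Je^{2\Lambda}\le e^{3\Lambda}$ leaves. By (R1), the price is at most $CJ(w/Q+Jd)$. Choose $C_0$ so that the coefficient of $w$ is at most $1/J$.

**Step 3: finishing a tree of small rank.** *Let $P$ have rank at most $6J$ and radius at most $d$. Suppose some of its leaves have tasks of price $w$ at those leaves. Completing them all has price $w':=(1+C'/J)w+C'J^2d$ at the root, with $C'$ universal.*

Give each $v\in P$ the task of completing all leaf tasks below it. We show by induction from the leaves that this has price $w'$ at $v$.

At an internal vertex, apply Step 2 to its descendants. Any leaf task still unfinished belongs to a leaf of the resulting tree $T$, so (R2) applies to those that remain. The total price is at most
$$(1+1/J)\big[w'/J+CJ^2d+(1+6/J)w+2Jd\big].$$
This is at most $w'$ when $C'$ and $J_0$ are large enough.

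From now on, call $v\in S$ *alive* if $D(x,h/2)$ contains an unvisited state for some leaf $x$ of $S$ below $v$. The alive part of a subtree is empty or is a subtree with the same root. It shrinks with time.

**Step 4: halving the rank.** *Let $P$ have rank at most $6J$ and radius at most $d$, where $d\ge h/\log_2n$. Making its alive part have rank at most $3J$ has price $CJ^2d$ at its root.*

For $v\in P$ and $i\ge0$, consider the task of making the alive descendants of $v$ in $P$ have rank at most $3i$. We find a price $w_i$ at $v$ that is valid for every $v\in P$.

For $i=0$ it suffices to visit $D(v,2h)$, which contains $D(x,h/2)$ for every leaf $x$ of $S$ below $v$. By (R3), we may take $w_0=4h(\ln n+2)\le C4^Jd$.

Apply Step 2 to the tasks with index $i$. The resulting tree $T$ has rank at most $3$, and the alive components below it have rank at most $3i$. So we may take $w_{i+1}=w_i/J+CJ^2d$. This gives $w_J\le CJ^2d$.

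**Step 5: reaching small rank.** *Making the alive part of $S$ have rank at most $3J$ has price $CJ^3h$ at $z$.*

Let $n_v$ be the number of descendants of $v$ in $S$, and put
$$\psi(v):=R(z,v)+h\,\frac{\log_2(n/n_v)}{\log_2n}\in[0,2h].$$
Along a downward path, $\psi$ increases by at least the resistance traversed. Say that a subtree has *range at most $d$* if $\psi$ exceeds its value at the root by at most $d$ throughout. Its radius is then at most $d$.

For $d=2h,h,h/2,\dots$ we find a price $W(d)$ for making the alive part of any subtree of range at most $d$ have rank at most $3J$.

If $v$ has two children, one of them has fewer than $n_v/2$ descendants, and $\psi$ increases by more than $h/\log_2n$ on the edge to it. A subtree of range at most $h/\log_2n$ is therefore a path, which has rank $1$. So $W(d)=0$ will do for $d\le h/\log_2n$.

For larger $d$, let $P$ have range at most $d$. Let $P_0$ consist of the vertices at which $\psi$ exceeds its root value by at most $d/2$. Both $P_0$ and the components of $P\setminus P_0$ have range at most $d/2$. Proceed in three phases.

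1. Reduce the rank of the alive part of $P_0$ to at most $3J$. This has price $W(d/2)$.
2. Take the alive part of $P_0$ at that time, and add as leaves the roots of the components attached to it. This tree has rank at most $3J+1$. Give each added leaf the task of reducing the alive part of its component to rank at most $3J$. By Step 3, completing these tasks has price $(1+C/J)W(d/2)+CJ^2d$.
3. The alive part of $P$ now has rank at most $6J$. Apply Step 4 to it, at price $CJ^2d$.

By (R1), we may take
$$W(d)=(2+C/J)\,W(d/2)+CJ^2d.$$
There are at most $J+3$ halvings, so $W(2h)\le CJ^3h$.

**Step 6: combining the scales.** We find a price $w(h)$, measured with the value of $\Theta$ at scale $h$ and valid at every $z$, for visiting $D(z,h)$.

Halving $h$ doubles $\Theta$. Hence visiting $D(x,h/2)$ has price $2w(h/2)$ at $x$ when measured at scale $h$. For each tree $S$ of Lemma 4, apply Step 5, and then apply Step 3 to its alive part with these leaf tasks. By Lemma 4(a), it remains only to visit $D(z,h/2)$. Combining these at most four fixed tasks by (R1), we may take
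$$w(h)=(2+C/J)\,w(h/2)+CJ^3h.$$

At $h=2^{-J}h_0$ we have $\Theta\ge\ln n+1$, so (R3) allows $w(h)=2h$. After $J$ doublings we obtain $w(h_0)\le CJ^4h_0$.

Finally, $D(o,h_0)=\mathcal X$, and $\Theta=C_0C_1J^3$ at scale $h_0$. Integrating the tail bound in the definition of price gives
$$E_o\,\ell_o(\tau_{\rm cov})\le w(h_0)(\Theta+1)\le CJ^7g.$$
The strategy was arbitrary, so the theorem follows. ∎
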